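# Lower-$C^2$ integrands and stochastic approximation: generic asymptotic normality without active manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal stochastic subgradient method for the sum of a closed convex function and the expectation of a lower-$C^2$ normal integrand, with integrable curvature modulus and square-integrable Lipschitz modulus. We prove that, for Lebesgue-almost every linear cost vector, iterates converging to a local minimizer are asymptotically normal. No smoothness, definability, active manifold or constraint qualification is assumed, and the distribution is otherwise arbitrary. The proof rests on an inequality that every strongly convex function satisfies at almost every slope, and that replaces the Verdier condition of stratification theory. A corrected average of the iterates attains the Hájek–Le Cam lower bound. Examples show that the exceptional cost vectors cannot be dropped, even where the solution map is linear, and that Polyak–Ruppert averaging with the usual stepsizes can fail for almost every cost vector. We apply the results to convex stochastic programs and to the conditional value-at-risk.

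## 1. Introduction

A large family of stochastic programs can be written as

$$
\min_{x\in\mathbb R^d}\ f_v(x):=\mathtt E_\varphi(x)+\psi(x)-\langle v,x\rangle,\qquad \mathtt E_\varphi(x):=\int_\Xi\varphi_\xi(x)\,\mathbb P(d\xi), \tag{1}
$$

where $\varphi$ is a normal integrand, $\psi$ is a convex regularizer or constraint, and $v$ is a cost vector. The basic sampling method for (1) is

$$
x_{k+1}=\operatorname{prox}_{\gamma_k\psi}\big(x_k-\gamma_k(s(\xi_k,x_k)-v)\big),\qquad s(\xi,x)\in\partial\varphi_\xi(x). \tag{2}
$$

To attach a confidence region to its output, or to compare it with the sample-average approximation, one needs the limit law of its error.

For smooth unconstrained problems, the rescaled error is asymptotically normal [6, 14] and averaging yields the best possible covariance [17]. Duchi and Ruan [12] identified that covariance for nonlinear programs. Davis, Drusvyatskiy and Jiang [10] extended the theory to nonsmooth problems, in the most general result of this kind that we know. They require a smooth *active manifold* through the solution, along which the objective is smooth and away from which it grows sharply. They also require a Verdier-type condition relating subgradients on and off the manifold.

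These hypotheses hold for almost every $v$ when the objective is regular and definable [9], and active manifolds remain central to local analysis in this area [18, 23]. Definability, however, does not survive integration against a general distribution. Least absolute deviations with a ridge penalty and integer data may already have no active manifold for a set of cost vectors of positive measure (Example 6.2).

The lower-$C^2$ integrands of Atenas, Jofré, Pérez-Aros and Torregrosa-Belén [3] behave better, because an integrable curvature bound passes to the expectation. Those authors propose integrable curvature and square-integrable Lipschitz moduli as a basis for analyzing algorithms. In [4] they obtain rates for upper-$C^2$ integrands under an additional Kurdyka–Łojasiewicz hypothesis.

Our main result, Theorem 4.2, shows that in the lower-$C^2$ class these two moduli suffice for a central limit theorem. For almost every $v$, the method (2) agrees near each local minimizer, up to $o(\sqrt{\gamma_k})$, with a linear recursion on a subspace. To our knowledge this is new even for a quadratic objective over an arbitrary compact convex set. We deduce that a first-order method attains the optimal covariance (Corollary 5.1).

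Generic differentiability of the solution map is a known consequence of Minty's parametrization (cf. [1, 11]), and it is the kind of property that governs sample-average solutions [15]. It does not govern (2), as Example 5.3 shows. Near a kink the method uses subgradients of order one, about which this differentiability says nothing, while the limit law is decided by a drift of order $\sqrt{\gamma_k}$. Theorem 3.3 controls that drift. Its proof uses a density theorem for Macbeath regions, whose covering properties go back to Ewald, Larman and Rogers [13] and parallel those of Monge–Ampère sections [5]. We also borrow from Davis and Drusvyatskiy [8] the Moreau envelope as a Lyapunov function. For a different use of random cost vectors, see [2].

Section 2 states the assumptions and the known results we need. Section 3 proves the inequality for convex functions, and Section 4 the central limit theorem. Section 5 treats efficiency and gives two counterexamples. Section 6 contains applications.

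## 2. Notation and preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $|E|$ for Lebesgue measure, $\iota_V$ for the indicator function of $V$, and $J^\dagger$ for the pseudoinverse of $J$. The symbol $\partial$ denotes the Clarke or the convex subdifferential.

### 2.1. Lower-$C^2$ integrands and the method

Let $(\Xi,\mathcal F,\mathbb P)$ be a complete probability space. Our standing assumption is the following.

**(A)** The normal integrand $\varphi:\Xi\times\mathbb R^d\to\mathbb R$ satisfies $\varphi(\cdot,0)\in L^1_{\mathbb P}$. Around every point, it is lower-$C^2$ with integrable curvature modulus and locally Lipschitz with square-integrable modulus. The function $\psi$ is proper, lower semicontinuous and convex.

We use (A) only through the following consequence of [3, Theorem 3.1] and a finite covering. For every closed ball $V$ there are nonnegative $\varrho\in L^1_{\mathbb P}$ and $\kappa\in L^2_{\mathbb P}$ such that, almost surely, $\varphi_\xi$ is $\kappa(\xi)$-Lipschitz and $\varphi_\xi+\frac{\varrho(\xi)}2\|\cdot\|^2$ is convex on a neighborhood of $V$.

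Set $F:=\mathtt E_\varphi$ and $\rho:=\int\varrho\,d\mathbb P$. Then $F+\frac\rho2\|\cdot\|^2$ is convex on $V$. We put $\partial f_v:=\partial F+\partial\psi-v$.

In (2), $x_1$ is deterministic, the $\xi_k$ are independent with law $\mathbb P$, and $s$ is any jointly measurable selection. Integrating the subgradient inequality gives $g(x):=\int s(\xi,x)\,\mathbb P(d\xi)\in\partial F(x)$. The stepsizes are

$$
\gamma_k=ck^{-\alpha},\qquad c>0,\quad \alpha\in(0,1].
$$

We set $\beta:=1/c$ if $\alpha=1$, and $\beta:=0$ otherwise.

**Lemma 2.1** (Chung [6])**.** Suppose that nonnegative numbers satisfy $E_{k+1}\le(1-\nu\gamma_k)E_k+C\gamma_k^2$ for large $k$, with $\nu>\beta$. Then $\limsup E_k/\gamma_k\le C/(\nu-\beta)$.

### 2.2. Conjugates and Fenchel gaps

Let $\Phi_1,\Phi_2$ be proper, lower semicontinuous and convex. Suppose that $\Phi:=\Phi_1+\Phi_2$ is proper and $1$-strongly convex, and that $\partial\Phi=\partial\Phi_1+\partial\Phi_2$. The conjugate $\Psi:=\Phi^*$ has the $1$-Lipschitz gradient $\nabla\Psi=(\partial\Phi)^{-1}$. Define

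$$
D(x,p):=\Phi(x)+\Psi(p)-\langle p,x\rangle,
$$

and define $D_i$ in the same way from $\Phi_i$. These gaps are nonnegative and convex in each argument. If $p\in\partial\Phi_i(x')$, then $D_i(x,p)=\Phi_i(x)-\Phi_i(x')-\langle p,x-x'\rangle$, and likewise for $D$. Moreover,

$$
\tfrac12\|x-\nabla\Psi(p)\|^2\le D(x,p),\qquad D(x,p^1+p^2)\le D_1(x,p^1)+D_2(x,p^2). \tag{3}
$$

To *center at $\bar p$* means to translate $x$ and subtract affine functions from $\Phi_1,\Phi_2$ so that $\bar p=0$, $\nabla\Psi(0)=0$ and $\Phi_i\ge\Phi_i(0)=0$. This preserves all gaps, and afterwards $\Phi=D(\cdot,0)$ and $\Psi=D(0,\cdot)$.

After centering, $b_t$ denotes the barycenter of the compact convex set $K_t:=\{\Phi\le t\}$, taken in its affine hull. We use the classical inclusion $b_t-(K_t-b_t)/d\subseteq K_t$.

**Proposition 2.2.** For almost every $p\in\mathbb R^d$:

(a) $\nabla\Psi$ is differentiable at $p$, with a symmetric positive semidefinite derivative $S(p)$;

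(b) $p$ belongs to the relative interior of $\partial\Phi(\nabla\Psi(p))$.

Assertion (a) follows from Rademacher's theorem. Assertion (b) is the generic nondegeneracy theorem of Drusvyatskiy and Lewis [11], which rests on a theorem of Larman [16].

## 3. An almost everywhere inequality for convex functions

We keep the setting of Section 2.2. For $t,\delta>0$, define the truncated Macbeath region

$$
M_t(p):=\{u\in\delta\mathbb B:\ \Psi(p+u)+\Psi(p-u)-2\Psi(p)\le t\}.
$$

The second difference is convex and even in $u$, and vanishes at $0$. Hence $M_t(p)$ is a symmetric convex body and $M_{2t}(p)\subseteq2M_t(p)$. These bodies can be arbitrarily elongated, so Lebesgue's density theorem does not apply to them.

Given $A\ge1$ and $\delta$, call $q$ *admissible at $(\bar p,t)$* if

$$
\|q\|\le\delta,\qquad q\in AM_t(\bar p),\qquad D(\nabla\Psi(\bar p),\bar p+q)\le At .
$$

**Lemma 3.1** (Density)**.** Let $E\subset\mathbb R^d$ be compact. For almost every $\bar p\in E$ and every integer $A\ge1$, there are arbitrarily small $\delta>0$ such that $E$ meets

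$$
\mathcal H:=\bar p+\big(1-\tfrac1A\big)q+\tfrac1{2A}M_t(\bar p)
$$

for every $t\in(0,1]$ and every $q$ admissible at $(\bar p,t)$.

*Proof.* Fix $A$ and $\delta$. We first show that every point $z$ of such a set $\mathcal H$ satisfies

$$
z-\bar p\in AM_t(\bar p),\qquad M_t(\bar p)\subseteq4A^2M_t(z),\qquad M_t(z)\subseteq8AM_t(\bar p). \tag{4}
$$

Center at $\bar p$ and write $M:=M_t(0)$, so that $0\le\Psi\le t$ on $M$. The first relation is clear.

By convexity, $0\le\Psi\le At$ on $(1-\frac1A)q+\frac1AM$, which contains $z+\frac1{2A}M$. For $u\in M$, the second difference at $z$ with increment $u/(2A)$ is therefore at most $2At$. This gives the second relation.

For $u\in M_t(z)$, write $\pm\frac u{A+1}=\frac1{A+1}(z\pm u)+\frac A{A+1}(-z/A)$. Since $-z/A\in M$,

$$
\Psi\Big(\frac u{A+1}\Big)+\Psi\Big(\frac{-u}{A+1}\Big)\le\frac{t+2\Psi(z)+2At}{A+1}\le4t,
$$

which gives the third.

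Call $\mathcal H$ a *hole* with base $\bar p$ and level $t$ if $\bar p\in E$ and $\mathcal H\cap E=\emptyset$. Let $Z_\delta$ be the set of bases of holes. Going through the ranges $t\in(2^{-j-1},2^{-j}]$, $j=0,1,\dots$, select a maximal family of holes disjoint from each other and from those already selected. The selected family is countable.

Every hole, with base $\bar p'$ and level $t'$, meets a selected hole $\mathcal H$ with base $\bar p$ and level $t\ge t'/2$. Applying (4) to both holes at a common point $z$, we obtain

$$
\bar p'\in z+AM_{t'}(\bar p')\subseteq z+8A^3M_t(z)\subseteq\bar p+65A^4M_t(\bar p).
$$

The last set has measure $(130A^5)^d|\mathcal H|$. All holes lie in $(E+\delta\mathbb B)\setminus E$, so the outer measure of $Z_\delta$ is at most

$$
(130A^5)^d\,|(E+\delta\mathbb B)\setminus E|.
$$

This tends to zero with $\delta$, because $E$ is compact. Hence $\bigcup_n\bigcap_{\delta<1/n}Z_\delta$ is a null set. Taking the union over $A$ completes the proof. ∎

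A single gap, measured from the barycenter, certifies admissibility.

**Lemma 3.2.** Center at $\bar p$ and let $N\ge1$. If $\|q\|\le\delta$ and $D(b_t,q)\le Nt$, then $q$ is admissible at $(0,t)$ for every $A\ge4(d+1)N$.

*Proof.* For $z\in K_t$, Fenchel's inequality gives $\langle q,z-b_t\rangle\le\Phi(z)+D(b_t,q)\le2Nt$. The barycenter inclusion then gives $\langle q,z-b_t\rangle\ge-2dNt$. Since $0\in K_t$, we have $|\langle q,\cdot\rangle|\le N't$ on $K_t$, where $N':=2(d+1)N$. In particular,

$$
\Psi(q)\le D(b_t,q)+\langle q,b_t\rangle\le2N't.
$$

If $t<\Phi(z)<\infty$, then $tz/\Phi(z)\in K_t$. Thus $|\langle q,z\rangle|\le N'(t+\Phi(z))$ for all $z$. This means that $\Psi(\pm q/N')\le t$, and so $q\in2N'M_t(0)$. ∎

When $\Psi$ is quadratic and $x=\nabla\Psi(p)$, symmetry of the Hessian gives $\langle p,\nabla\Psi(w)\rangle=\langle w,x\rangle$. The next theorem recovers this identity approximately when $p$ is an average of subgradients taken near $x$. Two features matter: $\|p\|$ may be much larger than $\sqrt t$, and the error term does not involve $R$.

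**Theorem 3.3** (Reciprocity inequality)**.** Almost every $\bar p$ satisfies Proposition 2.2 and has the following property after centering at $\bar p$. For every $R\ge1$ there is $\delta>0$, and then for every $B\ge1$ there is $t_0>0$, such that the following holds for $0<t\le t_0$.

Let $\lambda_j$ be finitely many convex weights, let $p^i_j\in\partial\Phi_i(x^i_j)$ for $i=1,2$, and put $p:=\sum_{i,j}\lambda_jp^i_j$. Suppose that, for some $x\in\mathbb R^d$,

(i) $\|x^i_j-x\|\le Bt$ and $\|p^i_j\|\le B$ for all $i,j$;

(ii) $\|p\|\le\delta$;

(iii) $\Phi(x)+\sum_{i,j}\lambda_jD_i(b_t,p^i_j)\le Rt$.

Then

$$
\langle p,\nabla\Psi(w)\rangle\le\langle w,x\rangle+\Psi(p)+t\qquad\text{whenever }\|w\|^2\le Rt. \tag{5}
$$

We call such a point $\bar p$ *regular*.

*Proof.* Almost all of $\mathbb R^d$ is covered by countably many compact sets $E$ with the following properties.

- **(E1)** $S$ is continuous on $E$, and the second-order Taylor expansion of $\Psi$ at $q$ has remainder $o(\|w\|^2)$ uniformly in $q\in E$.
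- **(E2)** For $i=1,2$ and every $z$, the function $q\mapsto\operatorname{dist}(z,\partial\Phi_i(\nabla\Psi(q)))$ is continuous on $E$.
- **(E3)** There is $r>0$ such that $q\in E$, $\tilde q\in\partial\Phi(\nabla\Psi(q))$ and $\|\tilde q-q\|\le r$ imply $2q-\tilde q\in\partial\Phi(\nabla\Psi(q))$.

Indeed, (E1) follows from Proposition 2.2(a) and the theorems of Egorov and Lusin. The functions in (E2) are finite and lower semicontinuous in $q$, and $1$-Lipschitz in $z$, so it suffices to apply Lusin's theorem for rational $z$. For fixed $r$, the points $q$ violating (E3) form the projection of a $\sigma$-compact set, hence a measurable set. By Proposition 2.2(b), almost every point satisfies (E3) for some $r$.

Fix such a set $E$ and a point $\bar p\in E$ as in Lemma 3.1, and center at $\bar p$. Given $R$, let $\varepsilon\in(0,1)$, to be chosen in terms of $R$ and $d$. Take an integer $A\ge4(d+1)R/\varepsilon$. Take $\delta\le r/3$ from Lemma 3.1, so small that $\|S(q)-S(0)\|\le\varepsilon$ on $E\cap\delta\mathbb B$. Below, $C$ depends only on $R$ and $d$, and $o(\cdot)$ refers to $t\to0$, uniformly over data satisfying (i)–(iii).

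Suppose that $\|q\|\le\delta$ and $D(b_t,q)\le Rt/\varepsilon$. The two lemmas provide

$$
q'=\big(1-\tfrac1A\big)q+\tfrac1Au\in E\cap\delta\mathbb B,\qquad u\in M_t(0).
$$

Fenchel's inequality gives $D(y,u)\le2\Phi(y)+\Psi(u)+\Psi(-u)\le2\Phi(y)+t$. By convexity,

$$
D(y,q')\le D(y,q)+\varepsilon t\qquad\text{whenever }\Phi(y)\le Rt. \tag{6}
$$

*Step 1: $p$ is almost a subgradient at a point near $x$.* Put

$$
x_\varepsilon:=(1-\varepsilon)x+\varepsilon b_t,\quad \tau:=Rt/\delta^2,\quad y:=\operatorname{prox}_{\tau\Phi}(x_\varepsilon),\quad q:=(x_\varepsilon-y)/\tau\in\partial\Phi(y).
$$

The subgradient inequality gives $\Phi(y)+\tau\|q\|^2\le\Phi(x_\varepsilon)\le Rt$. Hence $\Phi(y)\le Rt$, $\|q\|\le\delta$ and $\|y-x_\varepsilon\|\le Rt/\delta$. Also,

$$
\Psi(q)\le\langle q,y\rangle\le\langle q,x_\varepsilon\rangle\le(1-\varepsilon)\big(\Phi(x)+\Psi(q)\big)+\varepsilon\langle q,b_t\rangle,
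$$

so $D(b_t,q)\le t+(1-\varepsilon)Rt/\varepsilon\le Rt/\varepsilon$. By (6), there is $q'\in E\cap\delta\mathbb B$ with $D(y,q')\le\varepsilon t$. Let $x':=\nabla\Psi(q')$. By (3), the points $x$, $b_t$, $y$ and $x'$ have norm at most $C\sqrt t$.

We claim that there are $q^i_j\in\partial\Phi_i(x')$ with $\|q^i_j-p^i_j\|=o(1)$. Otherwise, along a sequence $t\to0$, some $p^i_j$ stays away from $\partial\Phi_i(x')$. Passing to a subsequence, $i$ is fixed, $p^i_j\to z$ and $q'\to q_0\in E$. Then $\nabla\Psi(q_0)=0$, and $z\in\partial\Phi_i(0)$ because $x^i_j\to0$. By (E2), $\operatorname{dist}(z,\partial\Phi_i(x'))\to0$, a contradiction.

The point $\tilde q:=\sum_{i,j}\lambda_jq^i_j$ lies in $\partial\Phi(x')$, and $\|\tilde q-q'\|\le2\delta+o(1)\le r$. The function $D(y,\cdot)$ is affine and nonnegative on $\partial\Phi(x')$, so (E3) gives

$$
\sum_{i,j}\lambda_jD_i(y,q^i_j)=D(y,\tilde q)\le2D(y,q')\le2\varepsilon t.
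$$

Let $y^i_j:=(1-\varepsilon)x^i_j+\varepsilon b_t$. Then $\|y-y^i_j\|\le(B+R/\delta)t$, and convexity gives $D_i(y^i_j,p^i_j)\le\varepsilon D_i(b_t,p^i_j)$. By the definition of the gaps,

$$
D_i(y,p^i_j)+D_i(y^i_j,q^i_j)=D_i(y,q^i_j)+D_i(y^i_j,p^i_j)+\langle q^i_j-p^i_j,\,y-y^i_j\rangle .
$$

The inner product is $o(t)$. Averaging, and using (3) and (iii), we obtain for small $t$

$$
D(y,p)\le2\varepsilon t+\varepsilon Rt+o(t)\le C\varepsilon t. \tag{7}
$$

*Step 2: comparison of two Taylor expansions.* By (3) and (iii), $D(b_t,p)\le Rt$. In particular, $\Psi(p)\le Ct$ by Lemma 3.2. Apply (6) to $p$. In view of (7), we get $p'=(1-\frac1A)p+\frac1Au\in E\cap\delta\mathbb B$ with $u\in M_t(0)$ and $D(y,p')\le C\varepsilon t$. For small $t$, it follows that

$$
\|\nabla\Psi(p')-x\|\le\|\nabla\Psi(p')-y\|+\|y-x_\varepsilon\|+\varepsilon\|b_t-x\|\le C\sqrt{\varepsilon t}.
$$

Also, $\Psi(p')\le\Psi(p)+\varepsilon t$. Let $\|w\|^2\le Rt$. Convexity, followed by (E1) at $p'$ and at $0$, yields

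$$
\begin{aligned}
\langle p',\nabla\Psi(w)\rangle&\le\Psi(p'+w)-\Psi(w)\\
&=\Psi(p')+\langle\nabla\Psi(p'),w\rangle+\tfrac12\langle(S(p')-S(0))w,w\rangle+o(t)\\
&\le\Psi(p)+\langle x,w\rangle+C\sqrt\varepsilon\,t .
\end{aligned}
$$

Finally, $\Phi(\nabla\Psi(w))\le\langle w,\nabla\Psi(w)\rangle\le Rt$. Fenchel's inequality therefore gives

$$
\langle p-p',\nabla\Psi(w)\rangle=\tfrac1A\langle p-u,\nabla\Psi(w)\rangle\le\tfrac1A\big(\Psi(p)+\Psi(-u)+2Rt\big)\le C\varepsilon t .
$$

Adding the last two estimates proves (5), provided $\varepsilon$ is small in terms of $R$ and $d$. ∎

## 4. Asymptotic normality for almost every cost vector

We first define the exceptional set. For each ball $V=n\mathbb B$, $n\in\mathbb N$, whose interior meets $\operatorname{dom}\psi$, take $\rho$ as in Section 2.1 and put

$$
a:=\rho+1,\qquad \Phi_1:=F+\tfrac a2\|\cdot\|^2+\iota_V,\qquad\Phi_2:=\psi,\qquad T(p):=p-a\nabla\Psi(p).
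$$

The hypotheses of Section 2.2 hold, and $T$ is Lipschitz. Thus $T$ maps the nonregular points to a null set. By the area formula, it also maps $\{\det\nabla T=0\}$ to a null set. Let $\mathcal N$ be the union of these null sets over $n$. It does not depend on the selection $s$, the stepsizes or the starting point.

**Proposition 4.1.** Let $v\notin\mathcal N$ and let $x^*$ be a local minimizer of $f_v$. There is a symmetric positive semidefinite matrix $J$ such that

$$
x-x^*=Jw+o(\|w\|)\qquad\text{as }(x,w)\to(x^*,0)\text{ with }w\in\partial f_v(x). \tag{8}
$$

If $\Pi$ is the orthogonal projector onto $L:=\operatorname{range}J$, then $\Pi\,\partial\varphi_\xi(x^*)$ is a singleton for almost every $\xi$.

*Proof.* Take $V$ with $x^*$ in its interior and let $\bar p:=v+ax^*$. Then $\nabla\Psi(\bar p)=x^*$ and $T(\bar p)=v$. Hence $\bar p$ is regular, and $I-aS$ is invertible, where $S:=S(\bar p)$.

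Write $v=v^1+v^2$ with $v^1\in\partial F(x^*)$ and $v^2\in\partial\psi(x^*)$. Absorbing these linear terms into $\varphi$ and $\psi$ leaves (2) unchanged. After a translation and the subtraction of constants, we may thus assume that

$$
x^*=v=\bar p=0,\qquad 0\in\partial F(0)\cap\partial\psi(0),\qquad F(0)=\psi(0)=0 .
$$

This is a centering at $\bar p$, and $\Phi=f_0+\frac a2\|\cdot\|^2$ on the translated ball $V$.

If $w\in\partial f_0(x)$ with $x$ near $0$, then $p:=w+ax\in\partial\Phi(x)$. Therefore $x=Sp+o(\|p\|)$ and $w=(I-aS)p+o(\|p\|)$. This proves (8) with $J:=S(I-aS)^{-1}$. For small $p$, local minimality gives

$$
0\le f_0(\nabla\Psi(p))=\langle p,\nabla\Psi(p)\rangle-\Psi(p)-\tfrac a2\|\nabla\Psi(p)\|^2=\tfrac12\langle S(I-aS)p,p\rangle+o(\|p\|^2).
$$

Hence $J$ is positive semidefinite. Note also that $L=\operatorname{range}S$ and $S^\dagger=J^\dagger+a\Pi$.

The map $\nabla\Psi$ vanishes on the convex set $\partial\Phi(0)$, which contains $0$. Thus $\partial F(0)\subseteq\partial\Phi(0)\subseteq\ker S$. For $e\in L$, dominated convergence gives

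$$
0=F'(0;e)+F'(0;-e)=\int\big(\varphi_\xi'(0;e)+\varphi_\xi'(0;-e)\big)\,\mathbb P(d\xi).
$$

The integrand is the width of $\partial\varphi_\xi(0)$ in the direction $e$, so this width vanishes almost surely. Letting $e$ run through a basis of $L$ finishes the proof. ∎

Set $H:=J^\dagger$, $\zeta(\xi):=\Pi(s(\xi,x^*)-g(x^*))$ and $\Gamma:=\operatorname{Cov}\zeta$. None of these depends on the selection $s$. Consider the linear recursion in $L$

$$
z_1=0,\qquad z_{k+1}=z_k-\gamma_k\big(Hz_k+\zeta(\xi_k)\big). \tag{9}
$$

**Theorem 4.2** (Generic central limit theorem)**.** Assume (A). Let $v$ lie outside the null set $\mathcal N$ and let $x^*$ be a local minimizer of $f_v$. If $\alpha=1$, assume that $2c>\|J\|$. Let $\Omega_*:=\{x_k\to x^*\}$. There are events $\Omega_j\uparrow\Omega_*$ such that, for every $j$,

$$
\mathbb E\big[\mathbf 1_{\Omega_j}\|x_k-x^*-z_k\|\big]=o(\sqrt{\gamma_k}). \tag{10}
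$$

If $\Omega_*$ has positive probability, then, conditionally on $\Omega_*$,

$$
\frac{x_k-x^*}{\sqrt{\gamma_k}}\ \xrightarrow{\ d\ }\ N(0,\Sigma),
$$

where $\Sigma=\Pi\Sigma\Pi$ is the unique such solution of $H\Sigma+\Sigma H-\beta\Sigma=\Gamma$.

*Proof.* We keep the normalization and notation of the preceding proof. Write $s_k:=s(\xi_k,x_k)=g(x_k)+\eta_k$, so that

$$
x_{k+1}=x_k-\gamma_k(s_k+u_k),\qquad u_k\in\partial\psi(x_{k+1}).
$$

Let $\mathbb E_k$ denote conditional expectation given $\xi_1,\dots,\xi_{k-1}$. Then $\mathbb E_k\eta_k=0$, and $\mathbb E_k\|s_k\|^2$ is bounded when $x_k\in V$.

*Step 1: a mean-square bound.* Let $W\subset\operatorname{int}V$ be a closed ball around $0$ on which $f_0\ge0$. For $\mu>0$ with $\mu\rho\le1/4$, let $e_\mu\ge0$ be the Moreau envelope of $f_0+\iota_W$, and let $\hat x$ be the corresponding proximal point of $x$. For $x$ near $0$, we have $\nabla e_\mu(x)=(x-\hat x)/\mu\in\partial f_0(\hat x)$. By (8), with $Q:=(J+\mu I)^{-1}$,

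$$
\nabla e_\mu(x)=Qx+o(\|x\|),\qquad e_\mu(x)=\tfrac12\langle Qx,x\rangle+o(\|x\|^2). \tag{11}
$$

Following [8], write $\nabla e_\mu(x_k)=\hat g+\hat u$ with $\hat g\in\partial F(\hat x_k)$ and $\hat u\in\partial\psi(\hat x_k)$. Since $\hat x_k=\operatorname{prox}_{\gamma_k\psi}(\hat x_k+\gamma_k\hat u)$, nonexpansiveness gives

$$
\|x_{k+1}-\hat x_k\|\le\|x_k-\hat x_k-\gamma_k(s_k+\hat u)\|.
$$

Moreover, $\langle g(x_k)-\hat g,x_k-\hat x_k\rangle\ge-\rho\|x_k-\hat x_k\|^2$. Use $\hat x_k$ as a competitor in the definition of $e_\mu(x_{k+1})$. For $x_k$ in a small ball $U_\mu\subset W$ around $0$ on which $\|\nabla e_\mu\|\le1$, we get

$$
\mathbb E_ke_\mu(x_{k+1})\le e_\mu(x_k)-\gamma_k(1-\mu\rho)\|\nabla e_\mu(x_k)\|^2+C\gamma_k^2/\mu, \tag{12}
$$

with $C$ independent of $\mu$.

Since $\beta\|J\|<2$, we can choose $\mu$ and $\nu$ with $\beta<\nu<2(1-\mu\rho)/(\|J\|+\mu)$. By (11), there is a ball $U\subseteq U_\mu$ around $0$ on which $(1-\mu\rho)\|\nabla e_\mu\|^2\ge\nu e_\mu$ and $e_\mu$ is comparable to $\|\cdot\|^2$.

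Fix $j$. Let $I_k$ be the indicator of the event $\{x_j,\dots,x_k\in U\}$, and let $\Omega_j:=\Omega_*\cap\{I_k=1\text{ for all }k\ge j\}$. These events increase to $\Omega_*$. Constants may now depend on $j$. Multiply (12) by $I_k\ge I_{k+1}$ and apply Lemma 2.1 to obtain

$$
\mathbb E\big[I_k\|x_k\|^2\big]\le C\gamma_k. \tag{13}
$$

*Step 2: the normal component.* Let $\Pi^\perp:=I-\Pi$, and now let $\mu$ be arbitrarily small. The matrix $Q$ equals $\mu^{-1}I$ on $L^\perp$ and has norm at most $\|H\|$ on $L$. By (11), after shrinking $U_\mu$, we have on this ball

$$
\|\Pi^\perp x\|^2\le4\mu e_\mu(x),\qquad(1-\mu\rho)\|\nabla e_\mu(x)\|^2\ge\mu^{-1}\big(e_\mu(x)-\|H\|\|x\|^2\big).
$$

Let $I_k'$ be $I_k$ times the indicator of $\{x_{j'},\dots,x_k\in U_\mu\}$, and put $E_k:=\mathbb E[I_k'e_\mu(x_k)]$. By (12) and (13),

$$
E_{k+1}\le(1-\gamma_k/\mu)E_k+C\gamma_k^2/\mu,
$$

with $C$ independent of $\mu$ and $j'$. Lemma 2.1 gives $\limsup\mathbb E[I_k'\|\Pi^\perp x_k\|^2]/\gamma_k\le C\mu$.

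The part of $\Omega_j$ on which some $I_k'$ vanishes has probability tending to zero as $j'\to\infty$. On that part we use (13) and the Cauchy–Schwarz inequality. Letting $j'\to\infty$ and then $\mu\to0$, we conclude that

$$
\mathbb E\big[\mathbf 1_{\Omega_j}\|\Pi^\perp x_k\|\big]=o(\sqrt{\gamma_k}). \tag{14}
$$

*Step 3: bounds on the gaps.* Put

$$
p_k^1:=g(x_k)+ax_k,\qquad p_k^2:=u_k,\qquad p_k:=p_k^1+p_k^2 .
$$

When $I_k=1$, we have $p^1_k\in\partial\Phi_1(x_k)$ and $p^2_k\in\partial\Phi_2(x_{k+1})$. The recursion reads

$$
\gamma_kp_k=x_k-x_{k+1}+a\gamma_kx_k-\gamma_k\eta_k. \tag{15}
$$

For $y\in\operatorname{dom}\Phi$, define the nonnegative quantity

$$
G_k(y):=D_1(y,p_k^1)+D_2(y,p_k^2)+\Phi_1(x_k)+\Phi_2(x_{k+1}).
$$

Taking squared norms in $x_{k+1}-y+\gamma_ku_k=x_k-y-\gamma_ks_k$ gives

$$
\|x_{k+1}-y\|^2+2\gamma_kG_k(y)+\gamma_k^2\|u_k\|^2=\|x_k-y\|^2+2\gamma_k\big(\Phi(y)+\langle ax_k-\eta_k,x_k-y\rangle\big)+\gamma_k^2\|s_k\|^2 .
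$$

Let $y$ be determined by $\xi_1,\dots,\xi_{n-1}$. Multiply by $I_k$, sum over $n\le k<n'$, and use (13) and $\|y\|^2\le2\Phi(y)$. This yields

$$
\begin{aligned}
&\mathbb E\big[I_{n'}\|x_{n'}-y\|^2\big]+\sum_k\mathbb E\big[I_k\big(2\gamma_kG_k(y)+\gamma_k^2\|u_k\|^2\big)\big]\\
&\qquad\le\mathbb E\big[I_n\|x_n-y\|^2\big]+C\Big(\sum_k\gamma_k\Big)\big(\gamma_n+\mathbb E[I_n\Phi(y)]\big).
\end{aligned}\tag{16}
$$

Call $[n,n')$ a *block* if $\sum_{n\le k<n'}\gamma_k\le1$, and write $t:=\gamma_n$. For large $n$, a block satisfies $t/C\le\gamma_k\le t$ and has at most $C/t$ indices. Taking $y=0$ and $y=b_t$ in (16), we obtain on every such block

$$
\sum_k\mathbb E\big[I_k(G_k(0)+G_k(b_t))\big]\le C,\qquad\sum_k\mathbb E\big[I_k(\|s_k\|+\|u_k\|)^2\big]\le C/t. \tag{17}
$$

*Step 4: the averaged drift is linear.* For a block, put $P:=\sum_k\gamma_kp_k$ and $X:=\sum_k\gamma_kx_k$. We claim that, uniformly over blocks as $n\to\infty$,

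$$
\mathbb E\big[I_{n'}\|SP-X\|\big]=o(\sqrt t). \tag{18}
$$

Fix $R\ge1$, take $\delta$ from Theorem 3.3, and fix an integer $m\ge R/\delta^2$. In this step, $C$ does not depend on $R$, $\delta$ or $m$, and $n$ is large in terms of them.

By (17), $\sum_{n<l<n'}\mathbb E[I_l\Phi(x_l)]\le C$. For some residue class modulo $m$, the sum over that class is at most $C/m$. The indices $l$ in this class divide the block into *windows* $[l,l+m)$, with at most $2m$ indices left over. There are at most $C/(mt)$ windows.

In a window, let $\lambda_k$ be the convex weights proportional to $\gamma_k$, and let $p:=\sum\lambda_kp_k$. Call the window *good* if

$$
\max_k(\|s_k\|+\|u_k\|)\le\sqrt{mR},\qquad\|p\|\le\delta,\qquad\Phi(x_l)+\sum_k\lambda_kG_k(b_t)\le Rt .
$$

Let $N_{\rm bad}$ count the windows that are not good. We show that

$$
\mathbb E[I_{n'}N_{\rm bad}]\le\frac C{mRt}. \tag{19}
$$

Violations of the first and third conditions obey this bound by Markov's inequality, (17), the estimate $\lambda_k\le C/m$ and the choice of the residue class. For the second condition, apply (16) to the window with $y=x_l$. Together with (15), (13) and the orthogonality of martingale differences, this gives

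$$
\mathbb E\big[I_{l+m}\|p\|^2\big]\le C\Big(\frac{t+\mathbb E[I_l\Phi(x_l)]}{mt}+t+\frac1m\Big).
$$

For $t\le1/m$, the sum over windows is at most $C/(m^2t)$. Since $m\delta^2\ge R$, Markov's inequality completes the proof of (19).

Now work on $\{I_{n'}=1\}$. For $\|w\|^2\le Rt$, put $Y_k:=\langle p_k,\nabla\Psi(w)\rangle-\langle w,x_k\rangle$. Fenchel's inequality, (3) and $\frac12\|x_k\|^2\le\Phi_1(x_k)$ give, for every $k$,

$$
Y_k\le\Psi(p_k)+Rt+\tfrac12Rt+\tfrac12\|x_k\|^2\le G_k(0)+2Rt .
$$

A good window satisfies the hypotheses of Theorem 3.3 with $x=x_l$ and a constant $B$ independent of $n$. For such a window, (5) improves this bound to

$$
\sum_k\lambda_kY_k\le\Psi(p)+t+\|w\|Bt\le\sum_k\lambda_kG_k(0)+2t .
$$

Summing over the block, we find

$$
\sup_{\|w\|^2\le Rt}\big(\langle P,\nabla\Psi(w)\rangle-\langle w,X\rangle\big)\le\sum_k\gamma_kG_k(0)+2t+2mRt^2(N_{\rm bad}+2).
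$$

By (17) and (19), the right side times $I_{n'}$ has expectation at most $Ct$. On the left, $\nabla\Psi(w)=Sw+o(\sqrt t)$, and $\mathbb E[I_{n'}\|P\|]\le C\sqrt t$ by (15) and (13). Hence, for large $n$,

$$
\sqrt{Rt}\ \mathbb E\big[I_{n'}\|SP-X\|\big]\le Ct .
$$

Since $R$ is arbitrary, (18) follows.

*Step 5: the tangential component.* If $L=\{0\}$, then (14) already proves the theorem, so assume otherwise. Because $S^\dagger=H+a\Pi$, on a block we have

$$
\sum_k\gamma_k\Pi(g(x_k)+u_k)=\Pi P-a\Pi X=HX+S^\dagger(SP-X).
$$

Let $\omega(x):=\int\|\Pi(s(\xi,x)-s(\xi,0))\|^2\,\mathbb P(d\xi)$, which is bounded on $U$. Proposition 4.1, outer semicontinuity of $\partial\varphi_\xi$ and $\kappa\in L^2_{\mathbb P}$ imply that $\omega(x)\to0$ as $x\to0$. By (13), the martingale sum $\sum_k\gamma_kI_k(\Pi\eta_k-\zeta(\xi_k))$ therefore has second moment at most $\sum_k\gamma_k^2\mathbb E[I_k\omega(x_k)]=o(t)$.

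Together with (18), this shows that $\Delta_k:=\Pi x_k-z_k$ satisfies, uniformly over blocks,

$$
\Delta_{n'}=\Delta_n-\sum_{k=n}^{n'-1}\gamma_kH\Delta_k+r_{n,n'},\qquad\mathbb E\big[I_{n'}\|r_{n,n'}\|\big]=o(\sqrt{\gamma_n}).
$$

The vectors $\tilde\Delta_k:=\Delta_k-r_{n,k}\in L$ obey $\tilde\Delta_{k+1}=(I-\gamma_kH)\tilde\Delta_k-\gamma_kHr_{n,k}$. The least eigenvalue of $H$ on $L$ is $1/\|J\|$, so

$$
\mathbb E\big[I_{n'}\|\Delta_{n'}\|\big]\le\exp\Big(-\sum_k\gamma_k/\|J\|\Big)\,\mathbb E\big[I_n\|\Delta_n\|\big]+o(\sqrt{\gamma_n}).
$$

Lemma 2.1 gives $\mathbb E\|z_k\|^2\le C\gamma_k$, so $\ell:=\limsup\mathbb E[I_k\|\Delta_k\|]/\sqrt{\gamma_k}$ is finite. For each large $n'$, choose the longest block ending at $n'$. Then $\sum_k\gamma_k\to1$ and $\gamma_n/\gamma_{n'}\to e^\beta$. Consequently $\ell\le e^{\beta/2-1/\|J\|}\ell$, which forces $\ell=0$. With (14), this proves (10).

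*Step 6: the limit law.* The vector $z_k/\sqrt{\gamma_k}$ is a sum of the independent vectors $\zeta(\xi_i)$ with deterministic matrix weights. These weights tend to zero uniformly, and their squared norms have bounded sum. The classical central limit theorem for (9) gives the limit $N(0,\Sigma)$ [14].

Deleting finitely many $\zeta(\xi_i)$ does not change this limit. It therefore persists under conditioning on any event of positive probability that depends on finitely many samples. By approximation, it persists under conditioning on $\Omega_*$. Now apply (10). ∎

## 5. Efficiency and sharpness

Write $\bar x_k:=\frac1k\sum_{i\le k}x_i$. With stepsizes of order $1/k$, a linear correction of this average is efficient. Estimating a slope to reach efficiency is an idea that goes back to Venter [22].

**Corollary 5.1** (Asymptotic efficiency)**.** In the setting of Theorem 4.2, let $\alpha=1$ and let $\Omega_*$ have positive probability.

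(a) Let $J_k\to J$ in probability on $\Omega_*$, and set $\tilde x_k:=\bar x_k+c^{-1}J_k(x_{k+1}-\bar x_k)$. Conditionally on $\Omega_*$,

$$
\sqrt k\,(\tilde x_k-x^*)=-\frac1{\sqrt k}\sum_{i\le k}J\zeta(\xi_i)+o_P(1)\ \xrightarrow{\ d\ }\ N(0,J\Gamma J).
$$

(b) Let $\chi$ be a bounded measurable function of mean zero. As $\epsilon\to0$, problem (1) under the law $(1+\epsilon\chi)\mathbb P$ has local minimizers $x_\epsilon\to x^*$, and every such family satisfies

$$
x_\epsilon=x^*-\epsilon\int\chi\,J\zeta\,d\mathbb P+o(\epsilon).
$$

Thus $-J\zeta$ is the efficient influence function of the minimizer, and $J\Gamma J$ is the lower bound in the convolution and local asymptotic minimax theorems [21, Section 25.3].

*Proof.* Multiply the $i$-th step of (9) by $i$ and sum over $i\le k$. This gives $z_{k+1}-\bar z_k=-c(H\bar z_k+\bar\zeta_k)$, where bars denote averages. Hence

$$
\bar z_k+c^{-1}J(z_{k+1}-\bar z_k)=-J\bar\zeta_k .
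$$

By (10), both $x_{k+1}-x^*-z_{k+1}$ and $\bar x_k-x^*-\bar z_k$ are $o_P(k^{-1/2})$ on $\Omega_*$. Also, $x_{k+1}-\bar x_k=O_P(k^{-1/2})$ there. This proves (a).

For (b), the function $h:=\int\chi\varphi_\xi\,d\mathbb P$ is locally Lipschitz, and $x^*$ is a strict local minimizer of $f_v$ by (11). The minimizers of $f_v+\epsilon h$ over a small ball therefore tend to $x^*$. Any local minimizers $x_\epsilon\to x^*$ satisfy $-\epsilon q_\epsilon\in\partial f_v(x_\epsilon)$ for some

$$
q_\epsilon\in\partial h(x_\epsilon)\subseteq\int\chi\,\partial\varphi_\xi(x_\epsilon)\,d\mathbb P,
$$

where the inclusion is [7, Theorem 2.7.2]. The vectors $q_\epsilon$ are bounded, and $\Pi q_\epsilon\to\int\chi\zeta\,d\mathbb P$ by Proposition 4.1. Now apply (8). ∎

**Remark 5.2** (Estimating $J$)**.** Let $V$ be a ball containing $x^*$ in its interior, and let $\mu\rho\le1/4$. As in (11), the proximal map of $f_v+\iota_V$ with parameter $\mu$ fixes $x^*$ and has derivative $I-\mu(J+\mu I)^{-1}$ there. Evaluating this map is a strongly convex stochastic program, which $\lceil\sqrt k\rceil$ proximal stochastic subgradient steps solve with error $O_P(k^{-1/4})$. Difference quotients at $x_k$ with increment $k^{-1/8}$ therefore give a consistent $J_k$, using $O(d\sqrt k)$ additional samples.

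The first example shows that $\mathcal N$ cannot be reduced to the set where the solution map is irregular.

**Example 5.3** (Failure where the solution map is linear)**.** Write $x=(y,r)\in\mathbb R^2$, let $\psi$ be the indicator of $\{r\ge0\}$, and let

$$
\varphi_\xi(y,r):=\tfrac12y^2+r+(r-y_+^2)_++\xi'y+3\xi''r,
$$

where $\xi',\xi''$ are independent uniform signs. Assumption (A) holds. For $v_2<1$, the only critical point of $f_v$ is its minimizer $(v_1,0)$. So (8) holds at $v=0$ with $J=\operatorname{diag}(1,0)$ and no remainder.

Take $v=0$, $x_1=0$ and $\gamma_k=k^{-\alpha}$ with $\frac12<\alpha<1$. With $\theta_k:=\mathbf 1\{r_k>(y_k)_+^2\}$ and $\chi_k:=2\theta_k(y_k)_+$, the method reads

$$
y_{k+1}=y_k-\gamma_k(y_k+\xi_k'-\chi_k),\qquad r_{k+1}=\big(r_k-\gamma_k(1+\theta_k+3\xi_k'')\big)_+ .
$$

Since $\mathbb E_kr_{k+1}^2\le r_k^2-2\gamma_kr_k+25\gamma_k^2$, we have $r_k\to0$ almost surely [19]. As $0\le\chi_k\le2\sqrt{r_k}$, also $y_k\to0$ almost surely. Identifying $L$ with $\mathbb R$,

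$$
y_k-z_k=\sum_{i<k}\gamma_i\chi_i\prod_{i<l<k}(1-\gamma_l)\ge0 .
$$

Suppose that $y_k/\sqrt{\gamma_k}$ had the same limit law as $z_k/\sqrt{\gamma_k}$. The ordering would then force $y_k-z_k=o_P(\sqrt{\gamma_k})$. Since $\xi_{i-1}''$ is independent of $z_i$, the event

$$
\{\xi_{i-1}''=-1,\ \tfrac12<y_i/\sqrt{\gamma_i}<1\}
$$

would have probability bounded below for large $i$. On this event, $r_i\ge\gamma_i$ and $\chi_i\ge\sqrt{\gamma_i}$. Hence $(y_k-z_k)/\sqrt{\gamma_k}$ would dominate a fixed multiple of the frequency of these events among the last $\lfloor1/\gamma_k\rfloor$ indices. That frequency lies in $[0,1]$ and has mean bounded below, so it cannot tend to zero in probability. The conclusion of Theorem 4.2 therefore fails at $v=0$.

The second example explains why Corollary 5.1 does not use the stepsizes customary for averaging.

**Example 5.4** (Polyak–Ruppert averaging can fail for almost every $v$)**.** Let $d=1$, $\psi=0$ and $\varphi_\xi(x)=F(x)+\xi x$, where $\xi$ is standard normal and

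$$
F'(x)=x+\sum_{j\ge1}4^{-j}\omega_j^{-1}\sin(\omega_jx),\qquad\omega_j:=2^{j!}.
$$

Then $F$ is $C^2$ with $\frac23\le F''\le\frac43$, and $\mathbb E|x_i-x^*|^2\le C\gamma_i$. We claim that, for almost every $v$ and every $\alpha\in(\frac12,1)$,

$$
\limsup_k\sqrt k\,|\mathbb E\bar x_k-x^*|=\infty .
$$

Fix $b\in(\alpha/2,1/2)$ and take $k=\lceil\omega_j^{1/b}\rceil$. Summation by parts in (2) gives

$$
\frac1k\sum_{i\le k}\big(\mathbb EF'(x_i)-F'(x^*)\big)=O(k^{\alpha/2-1})=o(k^{-1/2}).
$$

Let $h$ be $x$ plus the first $j-1$ terms of the series, so that $|h''|\le\omega_{j-1}=k^{o(1)}$. The terms after the $j$-th sum to $o(k^{-1/2})$. Expanding $h$ at $x^*$, we obtain

$$
h'(x^*)(\mathbb E\bar x_k-x^*)=4^{-j}\omega_j^{-1}\Big(\sin(\omega_jx^*)-\frac1k\sum_{i\le k}\mathbb E\sin(\omega_jx_i)\Big)+o(k^{-1/2}).
$$

The average on the right tends to zero. Indeed, choose $\sigma\in(2\alpha-2b,\,3\alpha/2-b)$ and $\epsilon>0$, and consider the $\lfloor k^\sigma\rfloor$ steps preceding an index $i\in[\epsilon k,k]$. Their total drift is $o(1/\omega_j)$ in mean. Their total noise is Gaussian, independent of the earlier iterates, and its standard deviation times $\omega_j$ tends to infinity. Thus $\mathbb E\sin(\omega_jx_i)\to0$, uniformly in such $i$.

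By the Riemann–Lebesgue lemma, $|\sin(\omega_jx^*)|\ge\frac12$ infinitely often for almost every $x^*$, hence for almost every $v$. Along these indices, $|\mathbb E\bar x_k-x^*|\ge k^{-b-o(1)}$, which proves the claim.

## 6. Applications in stochastic programming

### 6.1. Convex programs

For convex problems the conditioning in Theorem 4.2 disappears. The next result covers, in particular, two-stage programs with finite, square-integrable convex recourse costs, for almost every first-stage cost vector.

**Corollary 6.1.** Let $\varphi$ be a finite-valued convex normal integrand with $\varphi(\cdot,x)\in L^2_{\mathbb P}$ for all $x$. Let $\psi$ be the indicator of any nonempty compact convex set. For almost every $v$, problem (1) has a unique solution $x^*$, and the projected stochastic subgradient method satisfies

$$
(x_k-x^*)/\sqrt{\gamma_k}\xrightarrow{\ d\ }N(0,\Sigma)
$$

for every $\alpha\in(\frac12,1)$, and for $\alpha=1$ when $2c>\|J\|$.

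*Proof.* Assumption (A) holds with $\varrho=0$ by [3, Proposition 2.3 and Theorem 3.1]. For $v\notin\mathcal N$, minimizers are isolated by (8), so there is exactly one. Since $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the Robbins–Siegmund theorem [19] applied to $\|x_k-x^*\|^2$ shows that $\Omega_*$ has probability one. ∎

**Example 6.2** (Regression with integer data)**.** Let $\xi=(\xi',\xi'')$ have finite second moment and charge every point of $\mathbb Z^d\times\mathbb Z$. Take $\psi=0$ and

$$
\varphi_\xi(x):=\tfrac12\|x\|^2+|\xi''-\langle\xi',x\rangle| .
$$

Every regular curve crosses a rational hyperplane transversally, and $F$ has a kink along the curve at that point. So there is no active manifold of positive dimension. An active manifold consisting of one point would force $J=0$. But the solution map is Lipschitz and nonconstant, so $J\ne0$ on a set of cost vectors of positive measure. The theory of [10] does not apply to these cost vectors, whereas Theorem 4.2 and Corollary 5.1 apply to almost all of them.

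### 6.2. Conditional value-at-risk

Let a possibly nonconvex loss $\ell_\xi(x)$ satisfy the conditions on $\varphi$ in (A), and let $K$ be nonempty, closed and convex. Consider minimizing $\mathrm{CVaR}_\tau(\ell_\xi(x))-\langle v,x\rangle$ over $K$, where $\tau\in(0,1)$. After multiplication by $1-\tau$, the formulation of [20] becomes

$$
\min_{x\in K,\ r\in\mathbb R}\ \int(\ell_\xi(x)-r)_+\,\mathbb P(d\xi)+(1-\tau)r-(1-\tau)\langle v,x\rangle .
$$

The integrand satisfies (A) by [3, Proposition 6.5] and does not depend on $(v,\tau)$. The map $(v,\tau)\mapsto((1-\tau)v,\tau-1)$ is a diffeomorphism onto its image. Hence Theorem 4.2 and Corollary 5.1 hold, jointly for the decision and the threshold $r$, for almost every pair $(v,\tau)$. The loss need not have a density and may have atoms.

## 7. Concluding comments

For almost every cost vector, integrable curvature and square-integrable Lipschitz moduli give the Gaussian limits and the optimal covariance previously obtained from active manifolds. Adding an arbitrarily small random vector with a density to $v$ places any given problem in this situation almost surely.

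The results give no rate for the Gaussian approximation and no test for a prescribed $v$. In the nonconvex case they are conditional on convergence to the minimizer. We do not know whether Theorem 4.2 extends to an upper-$C^2$ integrand combined with a nonsmooth convex $\psi$, a case of the model in [4]. The objective is then a difference of convex functions, and Section 3 does not apply directly.
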